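# Bounded panels match monotone organizations of correlated AI agents of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Votes from artificial intelligence (AI) agents can be combined in hierarchies, weighted committees, and committees of committees. Existing theory for Gaussian-copula errors mainly treats vote thresholds and exchangeable agents. We study all monotone architectures on a heterogeneous roster and prove that their value saturates uniformly. For every tolerance, the best architecture on the whole roster is matched by a monotone architecture on a bounded panel. The bound does not depend on the roster size, the number of shared factors, or the error costs. The theorem allows arbitrary correlation common to good and bad cases, together with a bounded number of state-specific factors. As a consequence, a nearly optimal architecture on $n$ agents can be found in polynomial time from $O(\log n)$ labeled cases. The restriction on state dependence cannot be dropped. With many weak state-specific factors, a large two-tier organization can be almost infallible while every bounded panel errs on at least 15% of cases. Single-tier threshold committees can always be replaced by bounded panels, whatever the number of such factors.

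**Keywords:** organizational design; correlated errors; Gaussian copula; monotone Boolean functions; optimal transport

## Significance

A designer with thousands of AI reviewers needs to know whether an elaborate organization can beat every modest panel. This paper shows that it cannot, provided that approvals never count against a proposal and the pattern of shared errors changes between good and bad cases in only a few directions. The design problem then reduces to a search over panels of bounded size. When the pattern changes in many directions, size and layering can have value that no bounded panel reproduces.

&nbsp;

Sah and Stiglitz asked how an organization should be built from members who make mistakes [1,2]. Their hierarchies, polyarchies, and committees can be nested to form larger structures [3]. All of these structures are monotone, since an extra approval never turns acceptance into rejection. With independent and uniformly competent members, a committee of bounded size already has small loss, so little remains for a larger structure to gain.

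That argument fails for language models, whose errors are strongly correlated [4,5]. Li and Hai model them by a Gaussian copula whose correlations depend on the state of the proposal [4]. They derive an error floor for exchangeable agents and select vote thresholds for fixed heterogeneous committees. They note that large-committee statements for heterogeneous rosters require additional structure. A floor for majority voting does not bound other architectures, which may exploit ever finer features of the correlation matrix as the roster grows.

Here we show that monotone architectures cannot keep gaining in this way, unless correlation depends on the state in many directions. Earlier compression theorems concern independent inputs [6] or suprema of Gaussian processes, which correspond to unanimity [7,8]. Our theorem covers every monotone rule and any number of shared factors.

## Results

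### Compression of monotone architectures

**Setup.** In state $\theta\in\{G,B\}$, agent $i\in\{1,\dots,n\}$ has score and vote

$$Y_i=\mu_{\theta,i}+\langle a_i,W\rangle+\langle b_{\theta,i},\xi\rangle+\nu_i,\qquad V_i=\mathbf 1\{Y_i\ge0\}.\tag{1}$$

The vectors $W$, $\xi\in\mathbb R^q$, and $\nu$ are independent and standard normal. The shared factor $W$ has arbitrary dimension, and $q$ counts the state-specific factors. For some $M\ge1$ we assume

$$|\mu_{\theta,i}|,\ |a_i|,\ |b_{\theta,i}|\le M.\tag{2}$$

Thus no agent is nearly constant, and each has a fixed share of private noise. Every heterogeneous model of [4] has this form if its approval rates are bounded away from 0 and 1 and its correlation eigenvalues are bounded away from 0. State-independent correlation is the case $q=0$. The exchangeable model with $\rho_G\ne\rho_B$ has $q=1$. We write $\Delta_i=\mu_{G,i}-\mu_{B,i}$.

An *architecture* is a nondecreasing map $f:\{0,1\}^n\to\{0,1\}$. Its loss is

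$$R(f)=\lambda_G\Pr(f=0\mid G)+\lambda_B\Pr(f=1\mid B),\qquad \lambda_G+\lambda_B=1,$$

where $\lambda_B/\lambda_G$ is the cost ratio $\kappa$ of [4]. Let $R^*(S)$ be the least loss of an architecture that uses only the agents in $S$. Let $R^*$ be its value for the whole roster.

**Result 1. A bounded panel matches every architecture.** Suppose that one of the following holds.

- **(a)** Errors are shared: in each state, every weighted average of scores has variance at least $v>0$. It suffices that all pairwise latent correlations are at least $v$.
- **(b)** Correlation is state independent ($q=0$), and every agent is competent: $\Delta_i\ge1/M$.

Then for every $\varepsilon>0$ there is a panel $S$ such that

$$|S|\le m,\qquad R^*(S)\le R^*+\varepsilon\quad\text{at every cost ratio.}$$

The number $m$ depends only on $(\varepsilon,M,q,v)$ in case (a) and on $(\varepsilon,M)$ in case (b) (Appendix, Theorems S5 and S7, Corollary S8).

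There are doubly exponentially many architectures on $n$ agents. Nevertheless, for fixed constants, one within $\varepsilon$ of optimal can be found in time polynomial in $n$ from $O(\log n)$ labeled cases. No correlation matrix has to be estimated.

**Result 2. With resampling, the floor is explicit and the panel is polynomial.** In case (b), suppose each agent can be rerun with fresh private noise. The infimum of loss over all architectures and all numbers of runs is

$$\mathcal R(d)=\min_x\{\lambda_G\Phi(x-d)+\lambda_B\Phi(-x)\},\qquad d=\max_{w\ge0,\ w\ne0}\frac{\sum_iw_i\Delta_i}{|\sum_iw_ia_i|},\tag{3}$$

with $\mathcal R(\infty)=0$. A number of votes polynomial in $1/\varepsilon$ comes within $\varepsilon$ of this value (Appendix, Theorem S9). For identical agents of accuracy $p$ in both states and $\kappa=1$, it equals the majority floor $\Phi(-\Phi^{-1}(p)/\sqrt\rho)$ of [4].

### Unrestricted state dependence

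**Result 3. Threshold committees still compress.** Let $q$ be arbitrary, and let the mean approval rates in the two states differ by at least $1/M$. Every $k$-of-$n$ committee is matched, to within $\varepsilon$ in expected loss, by a threshold rule on

$$\exp\{C\log^2(1/\varepsilon)\}$$

members chosen uniformly at random (Appendix, Theorem S11). The constant $C$ depends only on $M$.

**Result 4. Two tiers can make size indispensable.** For every $m$ and $\varepsilon$ there is a roster with $M=v=1$ on which a polyarchy of committees has loss below $\varepsilon$, while every rule on $m$ agents has loss above $0.15$. Its two correlation matrices can be arbitrarily close entry by entry. The bound in Result 1 must therefore depend on $q$. The result also fails without monotonicity or without a fixed share of private noise (Appendix, Proposition S12).

## Discussion

Under condition (a) or (b), an organization can outperform all bounded panels only if it is nonmonotone or its error correlations depend on the state in many directions. For competent members, the second route also requires more than a single vote count. State dependence therefore governs whether scale is useful, in addition to the effect on thresholds found in [4].

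Result 1 concerns loss. The panel need not reproduce the decisions of the large organization case by case.

The proof gives a tower-type bound on $m$, so Result 1 is a structural statement and does not prescribe a practical panel size. Results 2 and 3 give much smaller bounds in narrower settings. The optimal general bound remains open. So does the case of competent agents with bounded $q>0$ and no lower bound on shared variance.

## Materials and Methods

### Theory

The least loss of a panel equals the largest mass of good and bad cases that can be paired so that every panel member who approves the good case also approves the bad one. We show that the pairing can be chosen to move the latent variables a bounded distance, along paths of bounded density (§S2). A bounded sample of votes prevents such a movement from lowering a diffuse average of scores (§S3).

We then enlarge the panel in stages, using the agents who are pivotal in the large architecture. At some stage, that architecture can no longer favor the good case of each pair on average (§S4). Its loss is then almost as large as the panel's. All results are analytic, and no vote data are used.

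# Appendix: Supporting Information

## S1. Model and definitions

Assumptions (1) and (2) hold unless stated otherwise. Positive constants $c,C$ depend only on $M$ and may change between lines. Tolerances $\varepsilon$ lie in $(0,1/2)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

For $F:\mathbb R^n\to[0,1]$, put $R(F)=\lambda_G\mathbb E_G[1-F(Y)]+\lambda_B\mathbb E_BF(Y)$. An architecture is regarded as a function of the scores through the votes. Let $v_\theta$ be the minimum of $\operatorname{Var}_\theta\langle w,Y\rangle$ over probability vectors $w$.

**Lemma S1 (Shared errors make monotone rules stable).** *For nondecreasing $F:\mathbb R^n\to[0,1]$ and $y\in\mathbb R^n$,*

$$|\mathbb E_\theta F(Y+y)-\mathbb E_\theta F(Y)|\le\|y\|_\infty/\sqrt{v_\theta}.$$

*Proof.* Let $\Sigma$ be the covariance of $Y$ in state $\theta$, and let $w$ attain $v_\theta$. The first-order condition gives $\Sigma w\ge v_\theta\mathbf 1$. Hence $y$ lies coordinatewise between the two vectors $\pm\|y\|_\infty\Sigma w/v_\theta$. These have Mahalanobis norm $\|y\|_\infty/\sqrt{v_\theta}$, which bounds the total variation distance between the shifted and unshifted laws. ∎

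We place both states in one Gaussian space. Let $z=(\beta,W,\nu)$ with $\beta=(\beta_0,\beta_G,\beta_B)\in\mathbb R^{1+2q}$, and define

$$Y_i(z)=\mu_{B,i}+\langle\alpha_i,z\rangle,\qquad \alpha_i=(\Delta_i,b_{G,i},b_{B,i},a_i,e_i).$$

Here $e_i$ is the $i$th unit vector, and $|\alpha_i|\le3M$. State $G$ corresponds to $\beta=(1,\xi,0)$ and state $B$ to $\beta=(0,0,\xi)$.

Let $\gamma$ be the standard Gaussian law of $z$. Unmarked expectations and $L^p$ norms in §§S3–S4 refer to $\gamma$. A pair $(P'_G,P'_B)$ of laws of $z$ is *$\Lambda$-regular* if both have densities with respect to $\gamma$ that are at most $\Lambda$ and depend only on $\beta$. We write $R'$ for loss under such a pair. For a set $S$ of agents, $E_S$ is the span of the $\beta$-axes and the vectors $\alpha_i$, $i\in S$.

## S2. Ordered couplings of good and bad cases

We use the theorems of Brenier and McCann in the following form [9,10]. Let $\rho_0,\rho_1$ be Lebesgue densities with equal mass and finite second moments. The coupling that minimizes quadratic cost is given by a map $T$. For $0<t<1$, the map $T_t=(1-t)\mathrm{Id}+tT$ is almost everywhere injective and sends $\rho_0$ to a density $\rho_t$ with

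$$\rho_t(T_tx)\le\rho_0(x)^{1-t}\rho_1(Tx)^t\quad\text{for }\rho_0\text{-almost every }x.\tag{S1}$$

This inequality is McCann's change-of-variables formula combined with concavity of $\log\det$. The next lemma shows that its Gaussian consequence survives an order constraint.

**Lemma S2 (Ordered interpolation).** *Fix finitely many closed halfspaces in a Euclidean space $E$ with standard Gaussian law $\gamma_E$. Write $x\preceq y$ if every one of them that contains $x$ also contains $y$. Suppose that two measures bounded by $\Lambda\gamma_E$ have a coupling concentrated on $\{x\preceq y\}$. Then they have such a coupling $\pi$ satisfying*

$$\int\psi\bigl((1-t)x+ty\bigr)\,e^{t(1-t)|x-y|^2/2}\,d\pi\le\Lambda\int\psi\,d\gamma_E\tag{S2}$$

*for all $0<t<1$ and all Borel $\psi\ge0$.*

*Proof.* Apart from a null set, the halfspaces divide $E$ into finitely many open cells. A coupling is ordered exactly when it gives zero mass to certain products of open cells. The ordered couplings therefore form a weakly compact set. Choose one, $\pi$, that minimizes $\int|x-y|^2d\pi$.

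Consider the restriction of $\pi$ to a permitted product of two cells. Every coupling of the marginals of this restriction is ordered. The restriction is thus an unconstrained optimal coupling, and (S1) applies to it. The Gaussian density $\varphi_E$ satisfies

$$\varphi_E(x)^{1-t}\varphi_E(y)^t=\varphi_E\bigl((1-t)x+ty\bigr)e^{-t(1-t)|x-y|^2/2}.$$

Hence (S2) holds for each restriction. It remains to show that the interpolants of different restrictions are carried by disjoint sets.

Let $(x,y)$ and $(x',y')$ be points of the support of $\pi$, with all four entries in open cells. Suppose they have the same interpolant $z$ at time $t$. Halfspaces and their complements are convex, so $x\preceq z\preceq y$ and $x'\preceq z\preceq y'$. By transitivity, $x\preceq y'$ and $x'\preceq y$.

We may therefore exchange destinations between small equal masses near the two pairs. Minimality of $\pi$ gives $\langle x-x',y-y'\rangle\ge0$. Since $(1-t)(x-x')=-t(y-y')$, the two pairs coincide. The interpolants are thus carried by disjoint $\sigma$-compact sets, and their bounds combine to give (S2). ∎

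**Lemma S3 (Coupling certificate for a panel).** *Fix a $\Lambda$-regular pair, a set $S$ of agents, and finitely many tests $\mathbf 1\{Y_i\ge s\}$ with $i\in S$. Let $\tilde g$ minimize $R'$ among nondecreasing Boolean functions of these tests. There is a finite measure $\pi$ on pairs $(z^0,z^1)$ with the following properties, where $u=z^1-z^0$ and $z^t=z^0+tu$.*

1. *Its mass is $R'(\tilde g)$. Its marginals are at most $\lambda_GP'_G$ and $\lambda_BP'_B$.*
2. *Every test passed by $z^0$ is passed by $z^1$.*
3. *The displacement $u$ lies in $E_S$. The common component in $E_S^\perp$ is standard Gaussian and independent of the components in $E_S$.*
4. *The law of $z^t$ is at most $\Lambda\gamma$ for $0\le t\le1$, and $\pi(|u|>r)\le\Lambda e^{-r^2/8}$.*

*Proof.* Form a network with two copies of the set of test patterns. Join the source to each left pattern $x$ with capacity $\lambda_GP'_G(x)$. Join each right pattern $y$ to the sink with capacity $\lambda_BP'_B(y)$. Join $x$ to $y$ with infinite capacity when $x\le y$.

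The minimum cut is the minimum of $\lambda_GP'_G(U^c)+\lambda_BP'_B(U)$ over increasing sets $U$, which is $R'(\tilde g)$. Take a flow of this value. Lift it to $E_S\times E_S$ using the conditional laws given the patterns, and apply Lemma S2. Finally add the same independent Gaussian vector in $E_S^\perp$ to both points. This respects the marginal bounds because the densities depend only on $\beta$. Property 4 follows from (S2), with $t=1/2$ and $\psi=1$ for the tail bound. ∎

## S3. Control of score averages by sampled votes

**Lemma S4 (Sampling).** *Let $w\ge0$ with $\sum_iw_i\le1$, let $m,r\ge1$, and put $H=\{i:w_i>1/m\}$. There is a set $T\supseteq H$ with $|T|\le4m$ for which the nonnegative function*

$$\Psi(z)=\sup\Bigl\{-\sum_{i\notin H}w_i\langle\alpha_i,u\rangle:\ |u|\le r,\ \ V_i(z)\le V_i(z+u)\text{ for all }i\in T\Bigr\}$$

*satisfies $\mathbb E\Psi\le Crm^{-c}$.*

*Proof.* Select each $i\notin H$ independently with probability $mw_i$. The selected set $T_0$ has expected size at most $m$. The vector $m^{-1}\sum_{T_0}\alpha_i$ has mean $\sum_{i\notin H}w_i\alpha_i$ and total variance at most $9M^2/m$. By Markov's inequality we can fix $T_0$ with

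$$|T_0|\le3m,\qquad\Bigl|\frac1m\sum_{i\in T_0}\alpha_i-\sum_{i\notin H}w_i\alpha_i\Bigr|\le\frac{6M}{\sqrt m}.$$

Set $T=H\cup T_0$. Write $X_i=Y_i-\nu_i$ and $d_i=\max\{-\langle\alpha_i,u\rangle,0\}$, and define

$$\chi_i(u)=\mathbf 1\{Y_i\ge0\}\,\bigl(-Y_i-\langle\alpha_i,u\rangle\bigr)_+,\qquad\bar\chi_i(u)=\mathbb E[\chi_i(u)\mid X].$$

For every $u$ admitted in the supremum, $\chi_i(u)=0$ on $T_0$.

Given $X$, the functions $\chi_i$ are independent, and each is 1-Lipschitz in $\langle\alpha_i,u\rangle$. Let $\Omega=\sup_{|u|\le r}\sum_{T_0}(\bar\chi_i-\chi_i)(u)$, and let $\sigma_i$ be independent random signs. The symmetrization and contraction inequalities [11] give

$$\mathbb E\Omega\le2\,\mathbb E\sup_{|u|\le r}\sum_{T_0}\sigma_i\chi_i(u)\le2r\,\mathbb E\Bigl|\sum_{T_0}\sigma_i\alpha_i\Bigr|\le11Mr\sqrt m.$$

If $|X_i|\le\ell$ and $0<a\le1$, then

$$\bar\chi_i(u)=\int_0^{d_i}(d_i-y)\varphi(y-X_i)\,dy\ge(d_i-a)\,a\,\varphi(\ell+1).$$

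For the other agents we use $d_i\le3Mr$. Summing over $T_0$ yields

$$\Psi\le\frac{6Mr}{\sqrt m}+3a+\frac{\Omega}{ma\,\varphi(\ell+1)}+\frac{3Mr}{m}\,\#\{i\in T_0:|X_i|>\ell\}.$$

Take $a=m^{-1/8}$ and $\ell=\frac12\sqrt{\log m}$, so that $\varphi(\ell+1)\ge cm^{-1/4}$. Each $X_i$ is normal with mean at most $M$ in absolute value and variance at most $9M^2$. Thus $\Pr(|X_i|>\ell)\le Cm^{-c}$. Taking expectations proves the lemma. ∎

## S4. Compression under shared errors

**Theorem S5 (Bounded panels).** *Suppose $v_G,v_B\ge v$, where $0<v\le1$. There is $m=m(\varepsilon,M,q,v)$ such that, for every cost ratio and every architecture $f$, some architecture $g$ on at most $m$ agents has $R(g)\le R(f)+7\varepsilon$.*

*Proof.* Set

$$\eta=\varepsilon\sqrt v,\qquad \sigma=\frac{\eta}{3M\sqrt{q+1}},\qquad \Lambda=2\sigma^{-q-1},\qquad r=\sqrt{8\log(\Lambda/\varepsilon)},$$

$$L=\frac{3M}{\eta},\qquad \delta=\frac{\varepsilon}{8\Lambda r},\qquad K=\lceil16L^2/\delta^2\rceil.$$

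*Step 1: smoothing.* Let $(\zeta_0,\zeta)$ be an independent standard normal vector in $\mathbb R^{1+q}$. Define $P'_G$ by $\beta=(1+\sigma\zeta_0,\xi,\sigma\zeta)$ and $P'_B$ by $\beta=(\sigma\zeta_0,\sigma\zeta,\xi)$. Their densities are at most $\sigma^{-q-1}e^{1/(2-2\sigma^2)}\le\Lambda$, so the pair is $\Lambda$-regular. The added noise changes every score by at most $3M\sigma|(\zeta_0,\zeta)|$. Lemma S1 gives

$$|R'(F)-R(F)|\le\varepsilon\quad\text{for every nondecreasing }F:\mathbb R^n\to[0,1].\tag{S3}$$

From now on let

$$F(y)=\frac1\eta\int_0^\eta f(y+s\mathbf 1)\,ds.$$

Since $f(y)\le F(y)\le f(y+\eta\mathbf 1)$, Lemma S1 gives $R(F)\le R(f)+\varepsilon$.

The function $F$ is nondecreasing, and $F(y+s\mathbf 1)-F(y)\le s/\eta$ for $s>0$. It is therefore Lipschitz. Its derivatives $p_i(z)=(\partial_iF)(Y(z))$ satisfy, almost everywhere,

$$p_i\ge0,\qquad\sum_ip_i\le1/\eta,\qquad p_i=0\ \text{ unless }\ Y_i\in[-\eta,0].\tag{S4}$$

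In particular $F\circ Y$ is $L$-Lipschitz in $z$.

*Step 2: growing the panel.* We construct sets $\varnothing=S_0\subseteq S_1\subseteq\dots\subseteq S_K$. Given $S_k$, write $E_k=E_{S_k}$ and $s=\dim E_k\le|S_k|+2q+1$. Let $\mathbb E_k$ denote conditional expectation given the projection $x$ of $z$ on $E_k$. Define

$$\Gamma_k=\sum_{i\notin S_k}p_i\alpha_i,\qquad\bar\Gamma_k=\mathbb E_k\Gamma_k.$$

Both have norm at most $L$.

We claim that $\bar\Gamma_k$ is close to a field with boundedly many values. On $E_k^\perp$, the field $\Gamma_k$ has the same component as $\nabla(F\circ Y)$, because $\alpha_i\in E_k$ for $i\in S_k$. By Gaussian integration by parts, the component of $\bar\Gamma_k(x)$ in $E_k^\perp$ is

$$\mathbb E\bigl[z'F(Y(x+z'))\bigr],$$

where $z'$ is standard normal in $E_k^\perp$. Pairing with a unit vector shows that this is $L$-Lipschitz in $x$.

Cover the ball $|x|\le L\sqrt s/\delta$ by balls of radius $\delta/L$. Cover the possible values of the $E_k$-component of $\bar\Gamma_k$ by balls of radius $\delta$. Partition the values of $x$ according to both covers, with one more part for $|x|>L\sqrt s/\delta$. After discarding null parts we obtain sets $A_1,\dots,A_J$ with

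$$J\le1+(9L^3\sqrt s/\delta^3)^s.$$

The extra part has probability at most $\delta/L$. On each other part, $\bar\Gamma_k$ varies by at most $4\delta$. Put $w^j_i=\mathbf 1\{i\notin S_k\}\,\mathbb E[p_i\mid A_j]$. Then $\sum_iw^j_i\alpha_i$ is the mean of $\bar\Gamma_k$ on $A_j$, and so

$$\Bigl\|\bar\Gamma_k-\sum_j\mathbf 1_{A_j}\sum_iw^j_i\alpha_i\Bigr\|_1\le6\delta.\tag{S5}$$

Apply Lemma S4 to each vector $\eta w^j$, with sampling parameter large enough that $\mathbb E\Psi_j\le\eta\delta/J$. Call the resulting sets $H_j\subseteq T_j$. Define

$$S_{k+1}=S_k\cup\bigcup_jT_j,\qquad\Theta_k=\sum_j\mathbf 1_{A_j}\sum_{i\notin H_j}w^j_i\alpha_i,\qquad\Psi^{(k)}=\frac1\eta\sum_j\Psi_j.$$

Then $\mathbb E\Psi^{(k)}\le\delta$. Suppose $|u|\le r$ and $V_i(z)\le V_i(z+u)$ for all $i\in S_{k+1}$. By the definition of the $\Psi_j$,

$$\langle\Theta_k(z''),u\rangle\ge-\Psi^{(k)}(z)\quad\text{at every point }z''.\tag{S6}$$

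The size of $S_{k+1}$ is bounded in terms of $|S_k|$ and $(\varepsilon,M,q,v)$ only. Hence $|S_K|\le m(\varepsilon,M,q,v)$. The bound is a tower of exponentials of height $O(K)$.

*Step 3: choosing a stage.* Let $\iota_k=\mathbb E\sum_{i\in S_{k+1}\setminus S_k}p_i$. By (S4), $\sum_k3M\iota_k\le L$.

Put $N_k=\mathbb E_{k+1}\Gamma_k$. The field $N_k-\bar\Gamma_{k+1}$ is bounded by $L$ and has $L^1$ norm at most $3M\iota_k$. Therefore $\sum_k\|N_k-\bar\Gamma_{k+1}\|_2^2\le L^2$. Since $\bar\Gamma_k=\mathbb E_kN_k$,

$$\|N_k-\bar\Gamma_k\|_2^2=\|N_k\|_2^2-\|\bar\Gamma_k\|_2^2\le\|\bar\Gamma_{k+1}\|_2^2-\|\bar\Gamma_k\|_2^2+6LM\iota_k.$$

These terms sum to at most $3L^2$. It follows that $\sum_{k<K}\|\bar\Gamma_{k+1}-\bar\Gamma_k\|_2^2\le8L^2$. By Cauchy–Schwarz, some $k<K$ satisfies

$$\|\bar\Gamma_{k+1}-\bar\Gamma_k\|_1+3M\iota_k\le4L/\sqrt K\le\delta.$$

Fix this $k$. Each $H_j$ lies in $S_{k+1}\setminus S_k$. Deleting its terms from the sum in (S5) thus changes that sum by at most $3M\iota_k$ in $L^1$. Consequently

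$$\|\bar\Gamma_{k+1}-\Theta_k\|_1\le7\delta.\tag{S7}$$

*Step 4: comparing losses.* Let $S=S_{k+1}$. Take a grid in $[-\eta,0]$ that contains both endpoints and has mesh $h$ with $|S|h/\eta\le\varepsilon$. Apply Lemma S3 to the tests of agents in $S$ at all grid points. Write $F^t=F(Y(z^t))$. Property 1 gives

$$R'(F)\ge\int(1-F^0+F^1)\,d\pi=R'(\tilde g)+\int(F^1-F^0)\,d\pi.\tag{S8}$$

Pairs with $|u|>r$ contribute at least $-\varepsilon$ to the last integral. Each $z^t$ has an absolutely continuous law, so for $\pi$-almost every pair

$$F^1-F^0=\sum_{i\in S}\int_0^1p_i(z^t)\langle\alpha_i,u\rangle\,dt+\int_0^1\langle\Gamma_{k+1}(z^t),u\rangle\,dt.$$

A term with $i\in S$ is negative only if $Y_i$ decreases along the segment. By property 2, it then crosses no grid point, so it travels at most $h$ inside $[-\eta,0]$. By (S4) the term is at least $-h/\eta$. The sum over $S$ is thus at least $-\varepsilon$.

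For the remaining term, property 3 lets us average over $E_S^\perp$, which replaces $\Gamma_{k+1}$ by $\bar\Gamma_{k+1}$. Property 4, (S7), and (S6) then give, for each $t$,

$$\begin{aligned}\int_{|u|\le r}\langle\bar\Gamma_{k+1}(z^t),u\rangle\,d\pi&\ge\int_{|u|\le r}\langle\Theta_k(z^t),u\rangle\,d\pi-7\Lambda r\delta\\&\ge-\int\Psi^{(k)}(z^0)\,d\pi-7\Lambda r\delta\\&\ge-8\Lambda r\delta=-\varepsilon.\end{aligned}$$

Here (S6) applies because the grid contains 0. Inserting the three bounds in (S8) gives $R'(\tilde g)\le R'(F)+3\varepsilon$.

*Step 5: returning to votes.* Define $g$ from $\tilde g$ by replacing every test of agent $i$ with the vote $V_i$. Then $g$ is an architecture on $S$, and $g(y)\le\tilde g(y)\le g(y+\eta\mathbf 1)$. Lemma S1 and (S3) yield

$$R(g)\le R(\tilde g)+\varepsilon\le R'(\tilde g)+2\varepsilon\le R'(F)+5\varepsilon\le R(f)+7\varepsilon.\qquad∎$$

## S5. State-independent correlation and panel selection

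When shared variance is small, we use the following direct bound.

**Proposition S6 (Diffuse averages are attainable).** *Let $q=0$, $\Delta\ge0$, $0<\delta<1/2$, and $m\ge(C/\delta)^C$. Let $w$ be a probability vector with $\max_iw_i\le1/m$. For every $\tau$, some architecture $g$ on at most $4m$ agents satisfies*

$$R(g)\le\lambda_G\Pr(\langle w,Y\rangle<\tau+\delta\mid G)+\lambda_B\Pr(\langle w,Y\rangle\ge\tau-\delta\mid B)+\delta.$$

*Proof.* Put $\sigma=\delta/(4M)$. Let $\beta_0$ be uniform on $[1-\sigma,1]$ under $P'_G$ and on $[0,\sigma]$ under $P'_B$. This pair is $\Lambda$-regular with $\Lambda=5/\sigma$. It lowers good-state scores and raises bad-state scores, each by at most $\delta/2$. Hence $R(g)\le R'(g)$ for every architecture.

Take $r=\sqrt{8\log(2\Lambda/\delta)}$. Let $T$ and $\Psi$ come from Lemma S4, where now $H=\varnothing$. Apply Lemma S3 to the votes in $T$, and let $g$ be the minimizing rule. Every pair satisfies at least one of

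$$\langle w,Y(z^0)\rangle<\tau+\tfrac\delta2,\qquad\langle w,Y(z^1)\rangle\ge\tau-\tfrac\delta2,\qquad\sum_iw_i\langle\alpha_i,u\rangle<-\delta.$$

The $\pi$-masses of the first two events are bounded by the first two terms of the claim. The third event implies $|u|>r$ or $\Psi(z^0)>\delta$. Its mass is at most $\delta/2+C\Lambda rm^{-c}/\delta\le\delta$. The total mass of $\pi$ is $R'(g)$, which proves the claim. ∎

**Theorem S7 (Arbitrary state-independent correlation).** *If $q=0$ and $\Delta_i\ge1/M$ for all $i$, the conclusion of Theorem S5 holds with a bound depending only on $\varepsilon$ and $M$.*

*Proof.* Put $\delta=\min\{\varepsilon,1/(4M)\}$, and fix $m\ge\delta^{-2}$ as in Proposition S6. The two states have the same minimal variance $v$. If $v\ge m^{-2}$, use Theorem S5.

Otherwise let $w$ attain $v$. Private noise gives $\sum_iw_i^2\le v$, so $\max_iw_i<1/m$. The two means of $\langle w,Y\rangle$ differ by at least $1/M$. Apply Proposition S6 with $\tau$ at their midpoint. Chebyshev's inequality gives $R(g)\le16M^2v+\delta\le2\varepsilon$. ∎

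**Corollary S8 (One panel for all costs, and selection from data).** *Assume the hypotheses of Theorem S5 or S7.*

1. *A single panel of bounded size has $R^*(S)\le R^*+9\varepsilon$ at every cost ratio.*
2. *Let $m$ be the bound in that theorem and $0<\delta<1/2$. From $O\bigl(\varepsilon^{-2}[m\log n+2^m+\log(1/\delta)]\bigr)$ independent labeled cases per state, one can find an architecture of loss at most $R^*+9\varepsilon$ with probability at least $1-\delta$. For fixed constants the running time is polynomial in $n$.*

*Proof.* The loss of every rule is 1-Lipschitz in $\lambda_G$. For part 1, compress an optimal architecture at each point of an $\varepsilon$-grid of values of $\lambda_G$, and take the union of the panels.

For part 2, there are at most $n^m2^{2^m}$ architectures on at most $m$ agents. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all their empirical losses are accurate to within $\varepsilon$. Enumerate them and choose the empirical minimizer. ∎

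**Theorem S9 (Exact floor with resampling).** *Assume the hypotheses of Theorem S7, and allow any number of copies of each agent with independent private noises. Every architecture has loss at least $\mathcal R(d)$, as defined in (3). Some architecture on at most $(C/\varepsilon)^C$ copies has loss at most $\mathcal R(d)+\varepsilon$.*

*Proof.* For the lower bound we may assume $d<\infty$. Let $\bar a=\sum_iw_ia_i$ have least norm subject to $w\ge0$ and $\langle w,\Delta\rangle=1$, so that $|\bar a|=1/d$. The first-order condition shows that $u=\bar a/|\bar a|^2$ satisfies $\langle a_i,u\rangle\ge\Delta_i$ for all $i$.

Let $\psi(W)$ be the acceptance probability of an architecture given $W$ in state $B$. By monotonicity, its acceptance probability in state $G$ is at most $\mathbb E\psi(W+u)$. Since $|u|=d$, the Neyman–Pearson lemma gives loss at least $\mathcal R(d)$.

For the upper bound, let $w$ be a probability vector attaining $d$. Take $\delta\le1/(4M)$ and an integer $m\ge\delta^{-2}$ as in Proposition S6. Spread each weight equally over $m$ copies. The resulting average has variance $s^2\le|\sum_iw_ia_i|^2+1/m$. Optimizing $\tau$ in Proposition S6 gives

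$$R(g)\le\mathcal R(d')+\delta,\qquad d'=(\langle w,\Delta\rangle-2\delta)/s.$$

Here $0\le1/d'-1/d\le C\delta$.

At the minimizer $x$ in (3), $|\mathcal R'(d)|=\lambda_G\varphi(x-d)=\lambda_B\varphi(x)\le\varphi(d/2)$. Thus $\mathcal R$ is Lipschitz as a function of $1/d$, uniformly in the costs. Taking $\delta=c\varepsilon$ completes the proof. ∎

## S6. Threshold committees under unrestricted state dependence

In this section $q$ is arbitrary, and threshold rules include the two constant rules. Given $x=(W,\xi)$, the expected approval share in state $\theta$ is

$$\Pi_\theta(x)=\frac1n\sum_i\Phi\bigl(\mu_{\theta,i}+\langle(a_i,b_{\theta,i}),x\rangle\bigr).$$

We use Cartan's estimate [12, Lecture 11]. Let $h$ be analytic and bounded by $K$ on $|z-z_0|\le2e\varrho$, with $h(z_0)\ne0$. For $0<a<1$, outside discs whose radii sum to at most $a\varrho$,

$$|h(z)|\ge|h(z_0)|\,\bigl(|h(z_0)|/K\bigr)^{C\log(C/a)}\quad\text{on }|z-z_0|\le\varrho.$$

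**Lemma S10 (The share cannot concentrate away from its mean).** *Let $\tau\in[0,1]$ and $|\mathbb E\Pi_\theta-\tau|\ge1/(2M)$. Then $\Pr(|\Pi_\theta-\tau|\le s)\le\varepsilon$ for $s=\exp\{-C\log^2(1/\varepsilon)\}$.*

*Proof.* Let $x,x'$ be independent standard normal vectors. The function

$$h(z)=\Pi_\theta(x\cos z+x'\sin z)-\tau$$

is entire and $2\pi$-periodic. For real $a,b$ we have $|\Phi(a+ib)|\le2e^{b^2}$. The imaginary part of each argument of $\Phi$ is centered normal, with variance at most $4M^2\sinh^2(\operatorname{Im}z)$.

Choose $r$ with $4M^2\sinh^2(2r)=1/4$. Then $\mathbb E|h(z)|\le4$ for $|\operatorname{Im}z|\le2r$. By the mean-value inequality, $K_h=\sup_{|\operatorname{Im}z|\le r}|h|$ has expectation at most $C$.

Let $\mathcal B$ be the event $\max_{\mathbb R}|h|\ge1/(4M)$. Suppose that $\mathcal B$ holds and $K_h\le K$, where $K\ge2$. Start at a real maximizer and apply Cartan's estimate with $\varrho=r/(2e)$ and $a=1/8$. This gives a real point at distance between $\varrho/2$ and $\varrho$ to the right, where $|h|\ge K^{-C}$. A bounded number of repetitions covers a period by discs of radius $\varrho$ with such centers. Applying the estimate at each center with general $a$ gives

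$$\operatorname{Leb}\{t\in[0,2\pi]:|h(t)|\le s\}\le Cs^{c/\log K}.$$

The variables $h(0)$ and $h(\pi/2)$ are independent. Since $|h|\le1$ on $\mathbb R$, the hypothesis gives $\Pr(|h(\pi/2)|\ge1/(4M))\ge1/(4M)$. Real translations of $h$ preserve both its law and the event $\mathcal B$. Averaging over translations therefore gives

$$\frac{\Pr(|h(0)|\le s)}{4M}\le\Pr(|h(0)|\le s,\ \mathcal B)\le\frac CK+Cs^{c/\log K}.$$

Take $K$ to be a large multiple of $1/\varepsilon$. ∎

**Theorem S11 (Random subcommittees).** *Suppose $\mathbb E\Pi_G-\mathbb E\Pi_B\ge1/M$ and $\exp\{C\log^2(1/\varepsilon)\}\le m\le n$. For every $k$-of-$n$ rule there is a threshold such that, on a uniformly random panel of size $m$, each expected error rate exceeds that of the original rule by at most $2\varepsilon$.*

*Proof.* Constant rules need no panel, so let $\tau=k/n\in(0,1]$. In at least one state, $\mathbb E\Pi_\theta$ is at distance at least $1/(2M)$ from $\tau$. Suppose this is state $B$. Use Lemma S10 to choose $s$ with $\Pr(|\Pi_B-\tau|\le3s)\le\varepsilon$. Let the panel accept when its approval share is at least $\tau-s$.

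In each state, except with probability $1/(ms^2)\le\varepsilon$, the panel share is within $s$ of the full share and the full share is within $s$ of $\Pi_\theta$. This follows from Chebyshev's inequality. Outside the exceptional event, the panel accepts whenever the full committee does. Any further acceptance requires $|\Pi_\theta-\tau|\le3s$. Both error bounds follow.

If the distant state is $G$, use the threshold $\tau+s$ and exchange acceptance with rejection. ∎

## S7. Limits of compression

**Proposition S12 (The hypotheses are needed).** *Let $\lambda_G=\lambda_B=1/2$, and fix $m$ and $\varepsilon$. In each of the following cases there is a roster on which every rule using $m$ agents, monotone or not, has loss above $0.15$.*

1. *We have $M=1$ and $v_G,v_B\ge1$, the number $q$ is large, and a polyarchy of committees has loss below $\varepsilon$.*
2. *We have $M=1$, $q=0$, and $\Delta_i\ge1$, and a nonmonotone rule has loss below $\varepsilon$.*
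3. *We have $q=0$, private noise has small variance, and an architecture has loss below $0.08$.*

*Proof.* Consider first the scores $\pm1+W+\nu_i$, where $W$ is scalar and the sign is positive in state $G$. The state affects them only through $\pm1+W$. Every rule therefore has loss at least $\Phi(-1)>0.158$. In the first two constructions, the law of any $m$ scores is within total variation distance $\sigma\sqrt m$ of this model. Fix $\sigma$ with $\sigma\sqrt m<0.005$.

For case 1, form $q$ groups of equal size. In state $G$ only, add $\sigma\xi_j$ to every score in group $j$. Choose $\ell$ with $\Pr(|W|>\ell)<\varepsilon/3$, and then $q$ with $\Pr(\max_j\sigma\xi_j<2\ell)<\varepsilon/3$. Accept if some group has approval share at least $\Phi(\ell)$.

Outside these two events, some group has conditional approval rate at least $\Phi(\ell+1)$ in state $G$. In state $B$, every group has rate at most $\Phi(\ell-1)$. For large groups the loss is below $\varepsilon$.

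For case 2, give half the agents means $\pm1$ and the other half means $\pm(1-\sigma)$. Accept if the first half casts more approvals than the second. Given $W$, the first half has the higher approval rate in state $G$ and the lower rate in state $B$. The loss tends to zero as $n\to\infty$.

For case 3, take two groups with scores $\pm1+W_j+\sigma\nu_i$, $j=1,2$. As $\sigma\to0$, any $m$ votes agree with the signs of $\pm1+W_j$ with probability tending to one. The Bayes loss for these two signs is $\Phi(-1)$, which gives the lower bound for small $\sigma$.

Now fix $\sigma$ and let both groups grow. Accept if their approval shares sum to at least one. The limiting rule accepts when $(\pm1+W_1)+(\pm1+W_2)\ge0$. Its loss is $\Phi(-\sqrt2)<0.08$. ∎

## S8. Extended related work

**Architectures and correlated panels.** The screening problem is due to Sah and Stiglitz [1,2]. Christensen and Knudsen study the reliability of nested structures with independent members [3]. The state-dependent model, the majority floor, and the Bayes floor for exchangeable agents are in [4]. The third case of Proposition S12 builds on the difference between the two orders of limits observed there.

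Turkmen, Buyukates, and Bastopcu study ensemble selection under a Gaussian copula [13], and Neoh et al. study selection from binary and pairwise feedback [14]. Balasubramanian, Podkopaev, and Kasiviswanathan show that class-dependent Ising interactions allow perfect classification by a nonmonotone statistic [15]. The first case of Proposition S12 obtains a related separation with a monotone rule and arbitrarily weak state dependence.

**Compression of voting rules.** Friedgut's theorem approximates Boolean functions of bounded total influence by functions of few coordinates under product measures [6]. Kalai relates information aggregation by monotone rules to individual power for independent voters [16]. Häggström, Kalai, and Mossel study weighted majority under dependence [17].

De, Nadimpalli, O'Donnell, and Servedio sparsify suprema of Gaussian processes and intersections of halfspaces [7], and Nadimpalli sharpens their bounds [8]. Those results approximate the function itself and have much better rates than Theorem S5. They do not cover general monotone combinations of halfspaces.

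**Mathematical tools.** The first part of Lemma S3 is the finite form of Strassen's coupling theorem [18]. Lemma S2 adapts McCann's displacement interpolation [10]. Ferreira Pinto has used directed optimal transport to study monotonicity on the solid cube [19]. The selection of $T_0$ in Lemma S4 is Maurey's sampling argument. Step 3 of Theorem S5 is an energy increment of the kind introduced by Szemerédi [20]. Dimension-free bounds for sublevel sets of analytic functions, also obtained by reduction to one variable, appear in [21].
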